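# EM Converges Globally for Gaussians with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a multivariate Gaussian to a table with missing entries is one of the oldest uses of the Expectation-Maximization (EM) algorithm. The likelihood is not concave, and the known guarantees are either local or promise only a stationary point. We prove that when entries are missing completely at random, population EM converges to the true mean and covariance from every initialization, provided they are identifiable. It reaches KL error $\varepsilon$ in $O((D_0+\log(1/\varepsilon))/\gamma)$ steps, where $D_0$ is the initial error and $1-\gamma$ is the classical local rate at the truth. The constant is absolute and the bound is tight. With polynomially many samples, ordinary EM converges at essentially the same speed, and its error is within a constant factor of the Cramér–Rao bound with high constant probability. The same theorems cover variance components in linear mixed models and noise covariances in linear state-space models.

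## 1 Introduction

Let $x_1,\dots,x_n$ be independent draws from $\mathcal N(\mu^*,\Psi^*)$, and suppose that we see only some entries of each $x_i$. The standard estimator of $(\mu^*,\Psi^*)$ is the EM algorithm [OW72, BL75, DLR77]. It repeats two steps:

- **(E-step)** Under the current parameters, compute the conditional expectations of $x_i$ and $x_ix_i^\top$ given the visible entries.
- **(M-step)** Average these over $i$, and move to the Gaussian with the resulting moments.

Whether this procedure finds the right answer has been in question from the start. In the discussion of [DLR77], Murray [Mur77] gave a small bivariate data set on which EM can converge to a saddle point. Global guarantees are now available for mixtures of two Gaussians and of two regressions. To our knowledge there is none for general patterns of missing entries, even with unlimited data from the model.

We give such a guarantee, in a more general setting. A latent vector $X\sim\mathcal N(0,\Sigma^*)$ in $\mathbb R^N$ is observed through

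$$Y=HX+W,\qquad W\sim\mathcal N(0,R)\text{ independent of }X. \tag{1}$$

The matrices $H$ and $R\succeq0$ are known, and $HH^\top+R\succ0$. The unknown $\Sigma^*\succ0$ lies in a known linear space $\mathcal A$ of symmetric matrices that contains $I$ and is closed under squaring. These are the quadratic subspaces of Seely [See71], and for them the M-step has a closed form. The model includes the following problems.

- *Missing entries.* Here $X$ stacks the rows, $\mathcal A=\{I_n\otimes\Psi\}$, $H$ selects the visible entries, and $R=0$. Section 4 handles the unknown mean.
- *Linear mixed models* [LW82]. Here $X$ stacks the random effects and the residuals, and $\mathcal A=\{(I_n\otimes\Psi)\oplus\sigma^2I\}$. Fixed effects are projected out, as in restricted maximum likelihood.
- *State-space models with known dynamics and initial state* [SS82]. Here $X$ stacks the process and measurement noise along one trajectory of length $n$, and $\mathcal A=\{(I_n\otimes\Psi_1)\oplus(I_n\otimes\Psi_2)\}$.

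**Analysis of Population EM.** The population algorithm replaces $YY^\top$ by its expectation. Let $\gamma\in[0,1]$ be the smallest ratio, over directions in $\mathcal A$, of the Fisher information in $Y$ to that in $X$, both taken at $\Sigma^*$. The model is identifiable exactly when $\gamma>0$. Near the truth, EM contracts at rate $1-\gamma$ [DLR77]. We show that this local quantity controls the whole trajectory.

**Informal Theorem (Population EM).** *From any positive definite start with KL error $D_0$, population EM reaches error $\varepsilon$ within $O((D_0+\log(1/\varepsilon))/\gamma)$ steps. No better bound in these three quantities is possible.*

The formal statements are Theorem 1 and Proposition 1. It is elementary that the population likelihood has no false stationary point in the interior: one pairs its gradient with $\Sigma^*-\Sigma$. This does not give convergence. Superlevel sets of the likelihood can reach singular matrices, and the information ratio at the current iterate can be arbitrarily small there. We instead track the divergence from the truth in the *latent* space. Its decrease in one step is a sum of squares, and one of the squares can be bounded using the information at the truth alone.

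**Analysis of Finite-Sample EM.** We analyze the usual algorithm, with the same data in every iteration and no projection or regularization.

**Informal Theorem (Finite-Sample EM).** *Suppose $n$ exceeds a fixed polynomial in the dimension, $1/\gamma$ and $\Delta$. With high probability, EM converges to one and the same point from every start with KL error at most $\Delta$. It gets within $\varepsilon$ of this point in $O((\Delta+\log(1/\gamma\varepsilon))/\gamma)$ steps, and the point has error of the Cramér–Rao order.*

This is Theorem 2. We have not optimized the polynomial. Some restriction on the start is necessary, because the sample likelihood can be unbounded.

**Regression with Missing Covariates.** Balakrishnan, Wainwright and Yu [BWY17] analyzed EM for linear regression with missing covariates, holding the design covariance and noise variance at their true values. Their guarantee is local, and it requires a missing rate that tends to zero as the signal grows. A later analysis [WYZZ16] is also local. We show that this version has a false local maximum at *every* missing rate once the signal is large (Proposition 2). By contrast, Theorem 1 shows that the version which also estimates these nuisance parameters converges globally, at every signal strength and every missing rate below one.

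**Related Work on the Convergence of EM.** Wu [Wu83] gave conditions for convergence to stationary points. Kunstner, Kumar and Schmidt [KKS21] obtained non-asymptotic rates to stationarity in exponential families, along with local linear rates. Zwiernik, Uhler and Richards [ZUR17] studied linear covariance models with complete observations. They showed that the likelihood is concave on a region that, with high probability, contains the truth and a least-squares initializer. Global convergence is known for two-component mixtures [XHM16, DTZ17, KQC+19].

Decreasing divergence to a solution is a classical property of EM over *convex* families of distributions [CT84]. Hosseintabar et al. [HCD+25] give rates for learning an unrestricted prior from corrupted data. Gaussians do not form a convex family, so those arguments do not apply here. Moment estimators for incomplete data are also known [Lou14], but they do not describe the behavior of EM.

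## 2 Preliminary Observations

**The parameter space.** By polarization, $\mathcal A$ is closed under $A\circ B=AB+BA$. It therefore contains $ABA=\frac12(A\circ(A\circ B)-A^2\circ B)$. Any function of a symmetric matrix is a polynomial in that matrix, so $\mathcal A$ also contains the inverses, square roots and spectral projectors of its elements. We write $\mathcal A_+$ for its positive definite elements.

Let $n$ be the smallest rank of a nonzero element of $\mathcal A$. This agrees with the $n$ in the examples. Put $d=N/n$ and $p=\dim\mathcal A$. For matrices of any size, write

$$\tau(Q)=\tfrac1n\operatorname{tr}Q,\qquad |Q|^2=\tau(QQ^\top),$$

and let $\|Q\|$ be the operator norm. Every eigenvalue of a matrix $Z\in\mathcal A$ has multiplicity at least $n$. Hence $\|Z\|\le|Z|$, and also $|Z|\le\tau(Z)$ when $Z\succeq0$.

Let $\Pi$ be the orthogonal projection onto $\mathcal A$. If $P$ is a spectral projector of $\Pi S$ with eigenvalue $\lambda$, then $\lambda\operatorname{tr}P=\operatorname{tr}(PS)$. So $\Pi$ preserves positive definiteness and semidefiniteness.

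**The iteration.** For $\Sigma\in\mathcal A_+$ define

$$M=H\Sigma H^\top+R,\qquad L=\Sigma H^\top M^{-1},\qquad V=\Sigma-LH\Sigma .$$

Under $\Sigma$, the law of $X$ given $Y$ is $\mathcal N(LY,V)$, and $0\preceq V\preceq\Sigma$. Given the conditional second moment $S$, the M-step maximizes $-\log\det A-\operatorname{tr}(A^{-1}S)$ over $A\in\mathcal A_+$. Since $A^{-1}\in\mathcal A$, we may replace $S$ by $\Pi S$. The update is thus

$$\Sigma^+=\Pi\,(V+L\Gamma L^\top), \tag{2}$$

provided this is positive definite. Sample EM has $\Gamma=YY^\top$. Population EM has $\Gamma=M^*:=H\Sigma^*H^\top+R$.

Note that $V+LML^\top=\Sigma$. Since $M^*\succ0$, this shows that the population update is always positive definite. It also shows that the update would not move if $\Sigma$ were the truth. Following a technique of [DTZ17], we can therefore write the step as the effect of changing the true parameter from $\Sigma$ to $\Sigma^*$:

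$$\Sigma^+=\Sigma+\Pi\big(LH(\Sigma^*-\Sigma)H^\top L^\top\big)+\Pi(LEL^\top),\qquad E:=\Gamma-M^*. \tag{3}$$

**Error and information.** Let $|Z|_*=|\Sigma^{*-1/2}Z\Sigma^{*-1/2}|$, and define

$$D(\Sigma)=\frac1n\mathrm{KL}\big(\mathcal N(0,\Sigma^*)\,\|\,\mathcal N(0,\Sigma)\big),\qquad \gamma=\min_{0\ne Z\in\mathcal A}\frac{|M^{*-1/2}HZH^\top M^{*-1/2}|^2}{|Z|_*^2}.$$

**Normalization.** For $A\in\mathcal A$, testing against elements of $\mathcal A$ gives $\Pi(ASA)=A\,\Pi(S)A$. So the iteration is equivariant under $X\mapsto\Sigma^{*-1/2}X$ and $Y\mapsto M^{*-1/2}Y$, and these maps preserve $\mathcal A$, $D$ and $\gamma$. In the proofs of both theorems we may therefore assume

$$\Sigma^*=I,\qquad HH^\top+R=I .$$

Then $M=I+H(\Sigma-I)H^\top$, and $L$ vanishes on the orthogonal complement of the range of $H$. We discard that part of $Y$, so that $Y$ has dimension $m\le N$. Directly from the definitions,

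$$\begin{aligned}V\Sigma^{-1}&=I-LH,& HL&=I-RM^{-1},\\ H\Sigma^{-1}L&=(I-R)M^{-1},& L^\top\Sigma^{-1}L&=M^{-1}-M^{-1}RM^{-1},\end{aligned} \tag{4}$$

and

$$\|M\|\le\max(1,\|\Sigma\|),\qquad \|M^{-1}\|\le\max(1,\|\Sigma^{-1}\|). \tag{5}$$

The operator $\mathcal TZ=\Pi(H^\top HZH^\top H)$ on $\mathcal A$ is self-adjoint, with $\tau(Z\,\mathcal TZ)=|HZH^\top|^2$. Its eigenvalues $\lambda_1,\dots,\lambda_p$ lie in $[\gamma,1]$.

Finally, $2D(\Sigma)=\tau f(\Sigma)$, where $f(x)=1/x-1+\log x$. Integrating $f'(x)=(x-1)/x^2$ gives

$$\frac{(x-1)^2}{2\max(1,x)^2}\le f(x)\le\frac{(x-1)^2}{2\min(1,x)^2}. \tag{6}$$

Each eigenvalue $x$ of a matrix $A\in\mathcal A_+$ satisfies $f(x)\le\tau f(A)$. Consequently,

$$\tau f(A)\le\tfrac18\ \Longrightarrow\ \tfrac12I\preceq A\preceq2I\ \text{ and }\ |A-I|^2\le8\,\tau f(A), \tag{7}$$

$$\|\Sigma-I\|\le\tfrac12\ \Longrightarrow\ D(\Sigma)\le|\Sigma-I|^2. \tag{8}$$

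## 3 Population Convergence

**Theorem 1.** *For every $\Sigma_0\in\mathcal A_+$, the errors $D_t=D(\Sigma_t)$ of population EM satisfy*

$$D_{t+1}\le D_t-\frac{\gamma}{162}\min(D_t,1).$$

*In particular, if $\gamma>0$ and $\varepsilon\in(0,1)$, then $D_t\le\varepsilon$ for all $t\ge2+162(D_0+\log(1/\varepsilon))/\gamma$. If $\gamma=0$, the iterates still converge, to a matrix in $\mathcal A_+$ that gives $Y$ its true law.*

We describe one step $\Sigma\mapsto\Sigma^+$ using

$$K=(\Sigma^+)^{-1},\qquad \Lambda=K-\Sigma^{-1},\qquad B=\Sigma^{-1/2}\Sigma^+\Sigma^{-1/2},$$

$$G=\tau f(B^{-1})=\tau(B-I-\log B),\qquad J=H(K-I)L .$$

The matrices $K,\Lambda,B$ lie in $\mathcal A$. The number $G\ge0$ measures the length of the step. By (4),

$$J=H\Lambda L+M^{-1}-I. \tag{9}$$

*Proof of Theorem 1.* Lemma 1 below, applied with $\Gamma=I$, gives $2(D_t-D_{t+1})\ge G+|J|^2$. Lemma 2 bounds the right side from below by $\frac\gamma{81}\min(D_t,1)$. This proves the recursion. The error drops by at least $\gamma/162$ per step until it is at most $1$, and shrinks by a factor $1-\gamma/162$ or better afterwards. The iteration bound follows.

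Now let $\gamma=0$. The iterates stay in the compact set $\{D\le D_0\}\subset\mathcal A_+$, and $G+|J|^2$ is summable along them. By continuity, $G=0$ and $J=0$ at any limit point $\Sigma_\infty$. Then $\Lambda=0$ there, and (9) gives $M=I$, so $\Sigma_\infty$ gives $Y$ its true law. The population iteration depends on $\Sigma^*$ only through that law, so we may apply the recursion with $\Sigma_\infty$ as the truth. The resulting error is non-increasing and tends to zero along a subsequence. Hence $\Sigma_t\to\Sigma_\infty$. ∎

We state the first lemma for arbitrary $\Gamma$, so that it also applies to samples.

**Lemma 1.** *Let $\Gamma\succeq0$ and $E=\Gamma-I$, and suppose $\Sigma^+\succ0$. Then*

$$2\big(D(\Sigma)-D(\Sigma^+)\big)=G+\Phi,\qquad\text{where }\ \Phi:=\tau(\Sigma^{-1}-K)-\tau(B-I),$$

*and*

$$\Phi\ \ge\ |\Lambda V^{1/2}|^2+\tau(J\Gamma J^\top)+\tau\big((I-M^{-1}+2J)E\big).$$

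*Proof.* The identity follows from $\tau\log B=\tau\log\Sigma^+-\tau\log\Sigma$.

Let $S=V+L\Gamma L^\top$, so that $\Sigma^+=\Pi S$. Because $K^2$ and $\Sigma^{-1}$ lie in $\mathcal A$, we have $\tau(K)=\tau(K^2\Sigma^+)=\tau(KSK)$ and $\tau(B)=\tau(\Sigma^{-1}S)$. Therefore

$$\Phi=\tau(\Sigma^{-1})-2\tau(K)+\tau(KSK)-\tau(\Sigma^{-1}S)+\tau(I_N).$$

We evaluate the terms that involve $V$ using (4):

$$\tau(\Sigma^{-1})-2\tau(K)+\tau(KVK)=|\Lambda V^{1/2}|^2-2\tau(HKL)+\tau\big((I-R)M^{-1}\big),$$

$$\tau(I_N)-\tau(\Sigma^{-1}V)=\tau(I_m-RM^{-1}).$$

By the last identity in (4), the terms that involve $\Gamma$ add up to $\tau((T^\top T-M^{-1})\Gamma)$, where

$$T=\begin{pmatrix}KL\\ R^{1/2}M^{-1}\end{pmatrix}.$$

Also $HKL+RM^{-1}=I+J$, again by (4). Adding everything gives

$$\Phi=|\Lambda V^{1/2}|^2+\tau(T^\top T\,\Gamma)-2\tau(I_m+J)+\tau(I_m)-\tau(M^{-1}E).$$

The matrix $U=\begin{pmatrix}H&R^{1/2}\end{pmatrix}$ satisfies $UU^\top=I$ and $UT=I+J$. So $T^\top T\succeq(I+J)^\top(I+J)$, and

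$$\tau(T^\top T\,\Gamma)\ge\tau(\Gamma)+2\tau(J\Gamma)+\tau(J\Gamma J^\top).$$

Substituting this bound proves the lemma. ∎

**Lemma 2.** *For any two matrices $\Sigma,\Sigma^+\in\mathcal A_+$, we have $G+|J|^2\ge\frac{\gamma}{81}\min(D(\Sigma),1)$.*

*Proof.* We may assume $G\le1/8$. Let $s=\max(1,\|\Sigma\|)$ and $Z=(K-I)\Sigma$, so that $JM=HZH^\top$. The symmetric part $\bar Z=(Z+Z^\top)/2$ lies in $\mathcal A$. By (5) and the definition of $\gamma$,

$$s|J|\ge|HZH^\top|\ge|H\bar ZH^\top|\ge\sqrt\gamma\,|\bar Z| .$$

The matrix $Z$ is similar to the symmetric matrix $\Sigma^{1/2}(K-I)\Sigma^{1/2}=B^{-1}-\Sigma$. Hence

$$|\bar Z|^2=\tfrac12\big(|Z|^2+\tau(Z^2)\big)\ge\tau(Z^2)=|B^{-1}-\Sigma|^2 .$$

By (7), $|B^{-1}-I|^2\le8G$. The triangle and Cauchy–Schwarz inequalities now give

$$|\Sigma-I|\le\sqrt{8G}+\frac{s|J|}{\sqrt\gamma}\le\frac{3s}{\sqrt\gamma}\sqrt{G+|J|^2}.$$

It remains to show that $|\Sigma-I|^2/s^2\ge\min(D(\Sigma),1)/9$. If $\|\Sigma-I\|\ge1/2$, then $|\Sigma-I|/s\ge\|\Sigma-I\|/(1+\|\Sigma-I\|)\ge1/3$. Otherwise $s\le3/2$, and (8) applies. ∎

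## 4 Missing Entries and the Speed of Convergence

We return to rows $x_i\sim\mathcal N(\mu^*,\Psi^*)$ in $\mathbb R^k$. The missingness patterns are independent of the values, and we condition on them. Let $q$ be the minimum, over pairs of possibly equal columns, of the fraction of rows in which both are visible. Identifiability requires $q>0$, but no row has to be complete. Let $\kappa$ be the condition number of the true correlation matrix.

**Corollary 1.** *Theorem 1 holds for EM with unknown mean and covariance, with*

$$D_t=\mathrm{KL}\big(\mathcal N(\mu^*,\Psi^*)\,\|\,\mathcal N(\mu_t,\Psi_t)\big)\qquad\text{and}\qquad\gamma\ge q/\kappa^2 .$$

*Proof.* EM is equivariant under shifting and rescaling columns, so assume that $\mu^*=0$ and that $\Psi^*$ has unit diagonal. Encode $(\mu,\Psi)$ as

$$\Theta=\begin{pmatrix}1&\mu^\top\\ \mu&\Psi+\mu\mu^\top\end{pmatrix}.$$

Replace row $i$ by $s_i(1,x_i)$, where the $s_i$ are independent random signs and the new coordinate is always visible. These rows have covariance $\Theta^*=1\oplus\Psi^*$.

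Under $\mathcal N(0,\Theta)$, if the first coordinate equals $s$, the others have law $\mathcal N(s\mu,\Psi)$. So (2), with $\mathcal A$ the space of all $I_n\otimes Z$ for symmetric $Z$, reproduces the EM iterates exactly. The chain rule for KL identifies the two errors.

Let $\alpha\le1\le\beta$ be the extreme eigenvalues of $\Psi^*$, and hence of $\Theta^*$. For the direction $I_n\otimes Z$, the numerator in the definition of $\gamma$ is at least $q\|Z\|_F^2/\beta^2$. The denominator is at most $\|Z\|_F^2/\alpha^2$. ∎

As an example, start from a diagonal covariance, with each mean correct to one standard deviation and each variance correct to a factor of two. Then $D_0\le2k+\frac k2\log\kappa$, so

$$O\Big(\frac{\kappa^2}{q}\big(k\log(2\kappa)+\log(1/\varepsilon)\big)\Big)$$

steps suffice. Regression with missing Gaussian covariates is the case in which one column, the response, is always visible.

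**Proposition 1 (The speed is tight).** *For every rational $\gamma\in(0,1/2]$, $D_0\ge1$ and $\varepsilon\in(0,1/100]$, there is a missing-data instance on which population EM needs at least $(D_0+\log(1/\varepsilon))/(8\gamma)$ steps to reach error $\varepsilon$.*

*Proof.* Take one column with mean zero and variance one, visible in a fraction $\gamma$ of the rows. Start from the variance $v_0>1$ with $f(v_0)=2D_0$. Then $v_0-1\ge e^{2D_0}-1\ge e^{D_0}$. By (3), $v_t-1=(1-\gamma)^t(v_0-1)\ge e^{D_0-2\gamma t}$. If $D_t\le\varepsilon$, then (6) gives $v_t-1\le2.5\sqrt\varepsilon\le\varepsilon^{1/4}$. Comparing the two bounds proves the claim. ∎

Two natural extensions of Corollary 1 are false.

**Proposition 2.** *In each of the following settings, the population likelihood has a local maximum, and hence EM has a fixed point, different from the truth.*

*(a) The model of [BWY17]: $y=\theta^*x+w$, where $x,w$ are known to be independent standard Gaussians and only $\theta^*$ is estimated. The covariate $x$ is missing with probability $\rho\in(0,1)$, and $\theta^*\ge4/\rho$.*

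*(b) A bivariate Gaussian with all five parameters estimated, under a suitable identifiable mechanism in which missingness depends only on the visible values ("missing at random").*

*Proof.* (a) Up to a constant, the log-likelihood is

$$\ell(\theta)=-\frac{1-\rho}2(\theta-\theta^*)^2-\frac\rho2\Big[\log(1+\theta^2)+\frac{1+\theta^{*2}}{1+\theta^2}\Big].$$

Its derivative is

$$\ell'(\theta)=(\theta^*-\theta)\Big[1-\rho+\frac{\rho\,\theta(\theta+\theta^*)}{(1+\theta^2)^2}\Big].$$

Thus $\ell'(-\theta^*)>0>\ell'(-1)$, and there is a local maximum in $(-\theta^*,-1)$.

(b) Let the truth have standard marginals and correlation $1/2$. Reveal a uniformly chosen coordinate, and reveal the other one as well if the first has absolute value at most $h$. The joint density is then seen on a strip, so the model is identifiable.

The log-likelihood has the form $A(\theta)+w_hF_h(\theta)$. Here $A$ is the average of the two marginal log-likelihoods, and $w_h$ is the probability of a second reveal. The function $F_h$ is the expected conditional log-likelihood of the second coordinate, given that it is revealed. As $h\to0$, we have $w_h\to0$ and $F_h\to F_0$ uniformly on compact sets. At standard marginals and correlation $r$,

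$$F_0=-\frac12\Big[\log(1-r^2)+\frac{3/4}{1-r^2}\Big]+\text{const},$$

which is maximized exactly at $r=\pm1/2$.

Let $\theta_-$ have standard marginals and $r=-1/2$. Let $\theta_h$ maximize the likelihood over a small fixed closed box centered at $\theta_-$. Any limit point of $\theta_h$ maximizes $A$, so it has standard marginals. Moreover, $A(\theta_h)\le A(\theta_-)$ forces $F_h(\theta_h)\ge F_h(\theta_-)$. Hence $\theta_h\to\theta_-$, and for small $h$ the point $\theta_h$ is an interior local maximum. ∎

## 5 Sample Based Convergence

We now take $\Gamma=YY^\top$. We assume only that $Y$ has covariance $M^*$ and is a linear image of a vector of independent standard Gaussians and random signs. This covers both (1) and the encoding in Corollary 1. Below, $C$ and $c$ denote positive absolute constants.

**Theorem 2.** *Let $\gamma>0$, $\Delta\ge1$ and $\eta\in(0,1/2)$. Put $u=p(\Delta+\log N)+\log(1/\eta)$, and suppose*

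$$n\ge C\,u^2\Delta^4d^2/\gamma^6 .$$

*With probability at least $1-\eta$, there is a matrix $\hat\Sigma\in\mathcal A_+$ with the following properties.*

1. *From every $\Sigma_0$ with $D(\Sigma_0)\le\Delta$, sample EM is well defined. For every $\varepsilon\in(0,1)$, it satisfies $|\Sigma_t-\hat\Sigma|_*\le\varepsilon$ once $t\ge C(\Delta+\log(1/\gamma\varepsilon))/\gamma$.*
2. *The limit satisfies*
$$D(\hat\Sigma)\le|\hat\Sigma-\Sigma^*|_*^2\le\frac{C\log^2(1/\eta)}{n}\sum_{j=1}^p\frac1{\lambda_j}.$$

In model (1) the Fisher information is $\frac n2\mathcal T$. So the Cramér–Rao bound for the loss in part 2 is $\frac2n\sum_j1/\lambda_j$, which is at most $2p/(\gamma n)$. Since EM never decreases the likelihood, part 1 also shows that $\hat\Sigma$ maximizes it over $\{D\le\Delta\}$.

The start may depend on the data. For missing entries, $d=k+1$ and $p=(k+1)(k+2)/2$. With the diagonal start of Section 4, the sample size and the number of iterations are therefore polynomial in $k$, $\kappa$ and $1/q$.

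**Remark (The start must be restricted).** Take three columns and exactly one complete row, and let every other row show two entries. Set $\mu$ equal to the complete row, and let $\Psi$ tend to $I-\frac13\mathbf 1\mathbf 1^\top$. The $2\times2$ principal blocks stay nonsingular, so the likelihood tends to infinity. Hence, for any $n$, no single point of $\mathcal A_+$ attracts every start.

The proof has three parts. We bound the noise uniformly, show that the decrease in Theorem 1 survives it, and then prove contraction near the truth.

### 5.1 Concentration

Let $\mathcal K=\{\Sigma\in\mathcal A_+:D(\Sigma)\le\Delta\}$ and $a=6\Delta$. Every eigenvalue $x$ of a matrix in $\mathcal K$ has $f(x)\le2\Delta$. Together with (5), this gives

$$\|\Sigma\|\le e^{3\Delta},\qquad\|\Sigma^{-1}\|\le a,\qquad\|M^{-1}\|\le a\qquad\text{on }\mathcal K. \tag{10}$$

We use the Hanson–Wright inequality [RV13]. For a vector $\xi$ of independent standard Gaussians and signs, it states that

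$$\Pr\big(|\xi^\top A\xi-\operatorname{tr}A|>t\big)\le2\exp\big(-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\big).$$

Since $Y$ has identity covariance and $\|A\|\le\|A\|_F$, it follows that for any fixed $Q$ and $v\ge1$,

$$\Pr\big(|\tau(QE)|>Cv|Q|/\sqrt n\big)\le2e^{-v}. \tag{11}$$

**Lemma 3.** *Let $\delta=Cu/\sqrt n$. With probability at least $1-\eta/2$, the bound $|\tau(QE)|\le\delta(|Q|+1)$ holds simultaneously for all matrices $Q$ of the forms*

$$M^{-1}-I,\qquad HZL,\qquad L^\top(K-I)H^\top H(K-I)L,\qquad L^\top Z(I-LH)Z'H^\top M^{-1},$$

*where $\Sigma\in\mathcal K$, and $Z,Z',K\in\mathcal A$ satisfy $|Z|,|Z'|\le1$ and $\|K\|\le2a$.*

*Proof.* The parameters of each family lie in a ball of radius $(Ne^\Delta)^C$ in dimension at most $3p$. By (10) and the identity $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$, the matrix $Q$ is an $(Ne^\Delta)^C$-Lipschitz function of these parameters in the norm $|\cdot|$. So each family has a $1/N$-net of log-cardinality at most $Cp(\Delta+\log N)$.

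Apply (11) with $v=Cu$ to all net points and to $Q=I$. The case $Q=I$ gives $\|Y\|^2\le CNu$, and thus $|E|\le CNu/\sqrt n$. Passing from a matrix to its nearest net point therefore changes $\tau(QE)$ by at most $Cu/\sqrt n$, and changes $|Q|$ by at most $1$. ∎

From now on we work on this event. By homogeneity,

$$|\tau(HZLE)|\le\delta\big(|HZL|+|Z|\big)\qquad\text{for all }Z\in\mathcal A,\ \Sigma\in\mathcal K. \tag{12}$$

The assumption on $n$ ensures that

$$\delta a^2d\le c_0\gamma^3, \tag{13}$$

where the absolute constant $c_0$ can be made as small as we need. In particular, $\delta\le1/10$.

### 5.2 Progress Far from the Truth

**Lemma 4.** *For every $\Sigma\in\mathcal K$, the sample update is positive definite and satisfies*

$$2\big(D(\Sigma)-D(\Sigma^+)\big)\ge\frac\gamma{81}\min(D(\Sigma),1)-35\,\delta a^2d .$$

*Proof.* We have $VH^\top=LM-L(M-R)=LR$ and $V\Sigma^{-1}H^\top=H^\top-L(I-R)$. Subtracting gives

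$$L=H^\top+V(I-\Sigma^{-1})H^\top. \tag{14}$$

*Positivity.* Let $Z\in\mathcal A$ be the projector onto the kernel of $\Sigma^+$. Then $\tau(Z(V+L\Gamma L^\top))=0$, so $ZV=0$ and $ZL\Gamma=0$. By (4) and (14), $ZLH=Z$ and $ZL=ZH^\top$. Hence $\tau(HZLE)=-\tau(Z)=-|Z|^2$, while (12) bounds its absolute value by $2\delta|Z|$. Thus $\|Z\|\le|Z|\le2\delta<1$, which forces $Z=0$.

*The noise term.* Put $w=|\Lambda V^{1/2}|$. We have $HVH^\top=R-RM^{-1}R\preceq I$ and $\Sigma^{-1}V\Sigma^{-1}\preceq aI$. So (14) gives

$$|H\Lambda L|\le|\Lambda|+2\sqrt a\,w .$$

By (9), the last term in Lemma 1 equals $\tau((M^{-1}-I+2H\Lambda L)E)$. Since $|M^{-1}-I|\le a\sqrt d$, Lemma 3 and (12) bound its absolute value by

$$\delta\big(2a\sqrt d+4|\Lambda|+4\sqrt a\,w\big).$$

Now use $w^2-4\delta\sqrt a\,w\ge-4\delta^2a$ and $|\Lambda|\le\tau(K)+a\sqrt d$. Lemma 1 yields

$$\Phi\ge\tau(J\Gamma J^\top)-4\delta\,\tau(K)-10\,\delta a\sqrt d .$$

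On the other hand, the definition of $\Phi$ gives $\Phi\le2ad-\tau(K)$. Since $\delta\le1/10$ and $\tau(J\Gamma J^\top)\ge0$, the two bounds imply $\tau(K)\le5ad$. Therefore

$$2\big(D(\Sigma)-D(\Sigma^+)\big)\ge G+\tau(J\Gamma J^\top)-30\,\delta ad. \tag{15}$$

*The progress term.* If $G\ge1/8$, then (15) already proves the lemma. Otherwise (7) gives $\|B^{-1}-I\|\le1$, and so $\|K\|\le2a$. Write

$$H\Lambda L=H\Sigma^{-1/2}(B^{-1}-I)\Sigma^{-1/2}L .$$

By (4), $\|\Sigma^{-1/2}L\|^2\le\|M^{-1}\|\le a$. Hence $\|H\Lambda L\|\le a$, and (9) gives $\|J\|\le2a$. Applying Lemma 3 to $J^\top J$, we get $\tau(J\Gamma J^\top)\ge|J|^2-5\delta a^2\sqrt d$. Substitute this into (15) and apply Lemma 2. ∎

### 5.3 Contraction Near the Truth

Let $r=c_1\gamma$ for a small absolute constant $c_1\le1/2$, and let $\mathcal B=\{\Sigma\in\mathcal A:|\Sigma-I|\le r\}$. By (8), $\mathcal B\subset\mathcal K$. Put $g=\Pi(H^\top EH)$.

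**Lemma 5.** *The sample update maps $\mathcal B$ into itself and is $(1-\gamma/2)$-Lipschitz there. Its fixed point $\hat\Sigma\in\mathcal B$ satisfies $|\hat\Sigma-I|\le2|\mathcal T^{-1}g|$.*

*Proof.* We differentiate (3) in a direction $Z'\in\mathcal A$ with $|Z'|=1$. The derivative of $L$ is

$$\dot L=(I-LH)Z'H^\top M^{-1}.$$

On $\mathcal B$ we have $\|L-H^\top\|\le Cr$ by (14), and $\|\dot L\|\le C$. So the derivative of the first two terms of (3) is within $Cr$ of $Z'-\mathcal TZ'$ in the norm $|\cdot|$.

The derivative of the third term has inner product $2\tau(L^\top Z\dot LE)$ with a unit vector $Z\in\mathcal A$. By Lemma 3, this is at most $C\delta$ in absolute value. The Jacobian therefore differs from $\mathrm{Id}-\mathcal T$ by at most $C(r+\delta)$ in operator norm. Choosing first $c_1$ and then $c_0$ small makes this at most $\gamma/2$. Since $\mathcal B$ is convex and the spectrum of $\mathcal T$ lies in $[\gamma,1]$, the Lipschitz bound follows.

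The update sends $I$ to $I+g$. By (12) and (13), $|g|\le2\delta\le\gamma r/2$. So $\mathcal B$ is mapped into itself and contains a unique fixed point $\hat\Sigma$. Integrating the Jacobian from $I$ to $\hat\Sigma$ gives

$$\mathcal T(\hat\Sigma-I)=g+e,\qquad |e|\le\tfrac\gamma2|\hat\Sigma-I| .$$

Apply $\mathcal T^{-1}$, whose norm is $1/\gamma$, to finish the proof. ∎

**Proof of Theorem 2.** By (13), we may assume $35\delta a^2d\le\frac{\gamma}{162}\cdot\frac{r^2}{16}$. As long as $r^2/16<D(\Sigma_t)\le\Delta$, Lemma 4 then gives

$$D(\Sigma_{t+1})\le D(\Sigma_t)-\frac\gamma{324}\min(D(\Sigma_t),1).$$

So the iterates stay in $\mathcal K$, and they reach error $r^2/16$ within $C(\Delta+\log(1/\gamma))/\gamma$ steps. By (7), they are then in $\mathcal B$. Lemma 5 completes part 1.

For part 2, take an orthonormal eigenbasis $Z_1,\dots,Z_p$ of $\mathcal T$. Then $|HZ_jH^\top|^2=\lambda_j$, and

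$$|\mathcal T^{-1}g|^2=\sum_j\lambda_j^{-2}\,\big(\tau(HZ_jH^\top E)\big)^2 .$$

By (11), for $v\ge1$ the $j$-th summand has $L^v$ norm at most $Cv^2/(\lambda_jn)$. Apply Minkowski's inequality and then Markov's inequality with $v=\log(2/\eta)$. With probability at least $1-\eta/2$,

$$|\mathcal T^{-1}g|^2\le\frac{C\log^2(1/\eta)}{n}\sum_j\frac1{\lambda_j}.$$

Lemma 5 and (8) give part 2. A union bound with the event of Lemma 3 finishes the proof. ∎

## References

- [BL75] E. M. L. Beale and R. J. A. Little. Missing values in multivariate analysis. *JRSS B*, 1975.
- [BWY17] S. Balakrishnan, M. J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.*, 2017.
- [CT84] I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, 1984.
- [DLR77] A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.
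- [DTZ17] C. Daskalakis, C. Tzamos and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. *COLT*, 2017.
- [HCD+25] D. Hosseintabar, F. Chen, G. Daras, A. Torralba and C. Daskalakis. DiffEM: Learning from corrupted data with diffusion models via expectation maximization. arXiv:2510.12691.
- [KKS21] F. Kunstner, R. Kumar and M. Schmidt. Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*, 2021.
- [KQC+19] J. Kwon, W. Qian, C. Caramanis, Y. Chen and D. Davis. Global convergence of the EM algorithm for mixtures of two component linear regression. *COLT*, 2019.
- [Lou14] K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 2014.
- [LW82] N. M. Laird and J. H. Ware. Random-effects models for longitudinal data. *Biometrics*, 1982.
- [Mur77] G. D. Murray. Contribution to the discussion of [DLR77]. *JRSS B*, 1977.
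- [OW72] T. Orchard and M. A. Woodbury. A missing information principle: Theory and applications. *Sixth Berkeley Symposium*, 1972.
- [RV13] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- [See71] J. Seely. Quadratic subspaces and completeness. *Ann. Math. Statist.*, 1971.
- [SS82] R. H. Shumway and D. S. Stoffer. An approach to time series smoothing and forecasting using the EM algorithm. *J. Time Series Anal.*, 1982.
- [Wu83] C. F. J. Wu. On the convergence properties of the EM algorithm. *Ann. Statist.*, 1983.
- [WYZZ16] C. Wu, C. Yang, H. Zhao and J. Zhu. On the convergence of the EM algorithm: A data-adaptive analysis. arXiv:1611.00519.
- [XHM16] J. Xu, D. Hsu and A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. *NeurIPS*, 2016.
- [ZUR17] P. Zwiernik, C. Uhler and D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. *JRSS B*, 2017.
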